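# Decoupled Noise Makes Stochastic Plug-and-Play Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic plug-and-play (PnP) methods add Gaussian noise to each iterate before denoising it. In stochastic generative PnP (SGPnP), the ratio $r$ of the denoiser's conditioning level to the injected level is a free parameter, but the existing theory covers only $r=1$. We ask how this ratio affects the cost of optimization, and show that $r=1$ is a sharp threshold. For every fixed $r>1$ and the exact denoiser of an arbitrary prior, SGPnP reaches approximate second-order stationarity in a number of steps independent of the dimension. For $r\le1$, even a first-order guarantee of this kind is impossible. We also resolve the transition. In dimension $n$, with initial objective at most $H$ and $1\le r\le2$, the worst-case number of constant-size steps needed for gradient accuracy $\epsilon$ has order
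$$H^2\epsilon^{-4}\min\{(n/H)^{1/4},(r-1)^{-1/2}\},$$
provided that $\log(e/\epsilon)\lesssim H\le n$.

## 1 Introduction

Many imaging tasks require estimating an image from measurements that do not determine it. Plug-and-play methods [2] supply the missing information by calling a denoiser inside an optimization algorithm. Stochastic denoising regularization (SNORE) [3] first adds noise to the iterate, at exactly the level the denoiser was trained to remove.

Park et al. [1] separated these two levels. Their SGPnP framework conditions the denoiser at level $\sigma^{\rm cond}$ and injects noise at level $\sigma^{\rm inject}$. They tune the ratio $r=\sigma^{\rm cond}/\sigma^{\rm inject}$ empirically and use $r>1$ for MRI. Their analysis takes $r=1$ and assumes bounds on the smoothness of the regularizer and on the stochastic gradient. They also observe that one assumption, a lower bound on the noise at saddle points, holds automatically.

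This suggests a question: *for which ratios does SGPnP converge with no assumption on the prior and no dependence on the dimension?* Matched noise is the natural candidate, since it reproduces the training conditions. We show that the answer is exactly $r>1$. The paper has three contributions.

- **Guarantees for every prior.** For $r>1$, the second moment of the stochastic gradient is at most a constant times the regularizer, and we find the best constant. This yields strict saddle avoidance with a constant step size, and a convergence rate under annealing.

- **A threshold at matched noise.** We give one sequence of problems on which SGPnP converges uniformly in the dimension for every $r>1$, while its gradients diverge with the dimension for every $r\le1$.

- **Iteration complexity across the transition.** We prove upper and lower bounds for constant-step SGPnP that match simultaneously in the dimension, the ratio, the initial objective and the accuracy.

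## 2 Background

**Inverse Problems and Denoisers.** We estimate $x\in\mathbb R^n$ from measurements $y=Ax+e$ using a data-fidelity term $g$, typically a multiple of $\|y-Ax\|^2$. The prior $p$ is any Borel probability measure on $\mathbb R^n$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ and let $p_\sigma=p*\varphi_\sigma$. By Tweedie's formula [16], the minimum mean squared error (MMSE) denoiser is
$$\mathsf D_\sigma(u)=u+\sigma^2\nabla\log p_\sigma(u).$$
As in the theory of [1], we work with this exact denoiser.

**Convergence of Stochastic PnP.** Renaud et al. [3] prove that SNORE approaches critical points along bounded trajectories. Hurault [4] treats annealed SNORE under a Lipschitz condition on the denoiser, which he verifies for compactly supported priors. Both results use $r=1$. Hurault also analyzes a proximal variant whose injected noise vanishes along the iterations.

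Park et al. [1] obtain saddle avoidance from the theorem of Daneshmand et al. [5]. That theorem needs bounded stochastic gradients and globally Lipschitz first and second derivatives.

**Exponential Weights.** Applying $\mathsf D_\sigma$ to data with noise level $\sigma/r$ gives the exponentially weighted aggregate studied in statistics. Leung and Barron [6] and Dalalyan and Tsybakov [7] bound its risk for every prior when $r\ge\sqrt2$. For $1<r<\sqrt2$, the fractional-posterior argument [8] gives a bound with a factor of order $(r-1)^{-1}$. We will need the true order, which is $(r-1)^{-1/2}$.

## 3 Proposed Framework

### 3.1 An Objective for Decoupled Noise

Write $\sigma=\sigma^{\rm cond}$ and let $z\sim\mathcal N(0,I)$. We study the gradient form of SGPnP, called SGPnP-RED in [1]:
$$x_{k+1}=x_k-\tau\sigma^2\big(\nabla g(x_k)+U(x_k,z_k)\big),\qquad U(x,z)=\frac{x-\mathsf D_\sigma(x+\sigma z/r)}{\sigma^2}.\tag{1}$$
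The $z_k$ are independent copies of $z$, and $\tau>0$ is the step size. Define
$$h_{\sigma,r}(x)=-\mathbb E\log\frac{p_\sigma(x+\sigma z/r)}{\varphi_\sigma(\sigma z/r)},\qquad f_{\sigma,r}=g+h_{\sigma,r}.\tag{2}$$
Then $\mathbb E\,U(x,z)=\nabla h_{\sigma,r}(x)$, so (1) is stochastic gradient descent on $f_{\sigma,r}$. The denominator in (2) only fixes an additive constant. Up to this constant, $h_{\sigma,1}$ is the regularizer of [1, 3].

### 3.2 A Common Class of Problems

To compare ratios, we need a class of problems that does not depend on $r$. We use the objective of deterministic PnP,
$$f_{\sigma,\infty}(x)=g(x)-\log\int e^{-\|a-x\|^2/(2\sigma^2)}\,dp(a).$$
Jensen's inequality gives $f_{\sigma,r}\le f_{\sigma,\infty}$ for every $r$; see (5) below.

**Assumption 1.** *The function $g$ is nonnegative and has an $L_g$-Lipschitz gradient. The initial point satisfies $f_{\sigma,\infty}(x_0)\le H$, where $H\ge1$.*

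We set $L=1+\sigma^2L_g$. Every prior satisfies Assumption 1 for some $H$. If the ball of radius $R$ around $x_0$ has prior mass $q$, then
$$f_{\sigma,\infty}(x_0)\le g(x_0)+R^2/(2\sigma^2)+\log(1/q).$$
Thus $H$ measures how plausible the initial point is at scale $\sigma$. We call a bound *dimension-free* if the prior and the dimension enter it only through $H$.

## 4 Theoretical Analysis

We first bound the noise in (1) and derive two guarantees for $r>1$. We then show what happens at and near $r=1$. All proofs are in Appendix A.

### 4.1 Size of the stochastic gradient

Let $V(x)=\sigma^2\,\mathbb E\|U(x,z)\|^2$, and define
$$C(r)=\begin{cases}r^2/\sqrt{r^2-1},&1<r\le\sqrt2,\\[2pt] 2,&r\ge\sqrt2.\end{cases}$$

**Theorem 1.** *Let $r>1$. For every dimension, prior and point $x$,*
$$V(x)\le C(r)\,h_{\sigma,r}(x).$$
*For each $r$, no smaller constant works in all dimensions, even at critical points of $h_{\sigma,r}$.*

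For $r\ge\sqrt2$, the inequality is in essence that of [6, 7]. Near $r=1$, it improves on the constant $2r^2/(r^2-1)$ given by the fractional-posterior argument. Reducing the injected noise by about one percent, to $r=1.01$, already gives $C(r)<7.2$.

### 4.2 Avoiding strict saddles

**Assumption 2.** *The function $g$ is convex and has a $\rho_g$-Lipschitz Hessian.*

This holds with $\rho_g=0$ for linear measurements with Gaussian noise.

**Theorem 2.** *Let $r>1$ and let Assumptions 1 and 2 hold. Run (1) with $\tau=(LC(r)K)^{-1/2}$, and draw $\hat x$ uniformly from $x_0,\dots,x_{K-1}$. For every $\delta\in(0,1)$ there are constants $c$ and $K_0$ such that, for $K\ge K_0$, with probability at least $1-\delta$,*
$$\sigma\|\nabla f_{\sigma,r}(\hat x)\|\le cK^{-1/4},\qquad \sigma^2\nabla^2f_{\sigma,r}(\hat x)\succeq-cK^{-1/8}(\log K)\,I.$$
*The constants depend only on $r$, $\delta$, $H$, $\sigma^2L_g$ and $\sigma^3\rho_g$.*

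The prior need not have a density, bounded support or any moments. The denoiser need not be Lipschitz, and the step size uses no information about the prior.

Gradient tolerance $\epsilon$ and curvature tolerance $\sqrt\epsilon$ take $\tilde O(\epsilon^{-4})$ denoiser calls. When both tolerances have order $\epsilon$, the count is $\tilde O(\epsilon^{-8})$. The theorem of [5] invoked in [1] gives $\tilde O(\epsilon^{-10})$ for that target.

### 4.3 Annealed noise schedules

The next result allows one update per noise level, as in the experiments of [1].

**Theorem 3.** *Let $r>1$ and $\sigma_0\ge\dots\ge\sigma_{K-1}>0$. Let Assumption 1 hold at level $\sigma_0$, put $L=1+\sigma_0^2L_g$, and let $K\ge L$. Run (1) with level $\sigma_k$ at step $k$ and $\tau=(LC(r)K)^{-1/2}$. With $\nu=2+(r^2-1)^{-1/2}$,*
$$\frac1K\sum_{k<K}\sigma_k^2\,\mathbb E\|\nabla f_{\sigma_k,r}(x_k)\|^2\le4H\Big(\frac{\sigma_0}{\sigma_{K-1}}\Big)^{\nu}\sqrt{\frac{LC(r)}K}.$$

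In particular, a log-uniform schedule with fixed endpoints gives a dimension-free $O(K^{-1/2})$ bound.

### 4.4 The threshold at matched noise

The condition $r>1$ is necessary.

**Theorem 4.** *There is a sequence of problems, in dimensions $n\to\infty$, that satisfy Assumptions 1 and 2 with $H=2$, $\sigma^2L_g=1$ and $\rho_g=0$, and have the following property. Fix $r\in(0,1]$, an integer $K$, and any step sizes $\tau_0,\dots,\tau_{K-1}\in(0,1/L]$. Then $\sigma\|\nabla f_{\sigma,r}(x_0)\|\ge1$, and*
$$\min_{1\le k\le K}\sigma\|\nabla f_{\sigma,r}(x_k)\|\longrightarrow\infty\quad\text{in probability}.$$

Theorems 2 and 3 apply uniformly to these same problems for each $r>1$. The priors are supported on sparse two-valued images. The divergence we prove for them is only polylogarithmic in $n$. Our last result gives the exact polynomial cost in mean square.

**Definition 1.** *Let $K^\star$ be the least $K$ for which some constant step size achieves*
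$$\frac1K\sum_{k<K}\sigma^2\,\mathbb E\|\nabla f_{\sigma,r}(x_k)\|^2\le\epsilon^2\tag{3}$$
*on every problem in $\mathbb R^n$ that satisfies Assumption 1 with $\sigma^2L_g\le\ell$.*

**Theorem 5.** *Let $1\le r\le2$, $0<\epsilon\le1$, $8\log(e/\epsilon)\le H\le n$ and $\ell\ge450$. Up to factors depending only on $\ell$,*
$$K^\star\asymp\frac{H^2}{\epsilon^4}\,\min\Big\{\Big(\frac nH\Big)^{1/4},\ \frac1{\sqrt{r-1}}\Big\}.$$
*The lower bound holds on a single inpainting problem, even if the step size is tuned to that problem.*

The constant $450$ has not been optimized. Matched noise requires order $n^{1/4}H^{7/4}\epsilon^{-4}$ iterations, and the improvement starts at $r-1\asymp\sqrt{H/n}$.

This scale has a direct meaning. From (2), the divergence between the denoiser's input law and its training law is
$$\mathrm{KL}\big(\mathcal N(x,\sigma^2r^{-2}I)\,\big\|\,p_\sigma\big)=h_{\sigma,r}(x)+n\Big(\log r-\frac{1-r^{-2}}2\Big).\tag{4}$$
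The last term has order $n(r-1)^2$. In terms of the mismatch budget $\mathcal M=H+n(r-1)^2$, Theorem 5 reads
$$K^\star\asymp H^2\epsilon^{-4}(n/\mathcal M)^{1/4}.$$
A worst-case speedup by a factor $\lambda$ therefore costs a factor of order $\lambda^4$ in this budget.

## 5 Conclusion

Gradient-based SGPnP has a dimension-free guarantee for all priors exactly when it injects less noise than the denoiser expects. For such ratios, the objective itself controls the variance and curvature bounds that earlier analyses assume. Theorem 5 describes how this control degrades as $r$ approaches one.

Our results concern exact denoisers and stationarity of $f_{\sigma,r}$. They do not rank ratios by reconstruction quality, and the mismatch (4) may favor $r$ near one for learned denoisers. The parameter $H$ can be large for natural images at small $\sigma$. We do not claim that the curvature rate in Theorem 2 is optimal; faster rates are known under other assumptions on the noise [12].

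## Appendix A: Proofs of the Theoretical Results

### A.1 Preliminaries

Rescaling space by $1/\sigma$, we take $\sigma=1$ and drop the subscripts on $f$, $h$ and $\mathsf D$. Put $\theta=1/r$. Iteration (1) becomes
$$x_{k+1}=x_k-\tau(G_k+w_k),\qquad G_k=\nabla f(x_k),\quad w_k=U(x_k,z_k)-\nabla h(x_k).$$
Given the past $\mathcal F_k$, the vector $w_k$ has mean zero and second moment at most $V(x_k)$.

Define
$$\psi(y)=\log\int e^{\langle a,y\rangle-\|a\|^2/2}\,dp(a),\qquad d\pi_y(a)=e^{\langle a,y\rangle-\|a\|^2/2-\psi(y)}\,dp(a).$$
The function $\psi$ is smooth and convex. The posterior $\pi_y$ has mean $\nabla\psi(y)=\mathsf D(y)$ and covariance $\nabla^2\psi(y)$. Equation (2) becomes
$$h(x)=\tfrac12\|x\|^2-\mathbb E\,\psi(x+\theta z)\le\tfrac12\|x\|^2-\psi(x).\tag{5}$$

We have $\int e^{\|a-y\|^2/2}d\pi_y(a)=e^{\|y\|^2/2-\psi(y)}$, and $\psi$ lies above an affine function. Hence all moments of $\pi_y$, and all derivatives of $\psi$, grow at most polynomially in $y$. These bounds are locally uniform in the noise level. They justify the differentiations and Gaussian integrations by parts below.

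Write $\bar D(x)=\mathbb E\,\mathsf D(x+\theta z)$ and $\bar J(x)=\mathbb E\,\nabla^2\psi(x+\theta z)\succeq0$.

**Lemma 1.**

1. *$\nabla h(x)=x-\bar D(x)$, $\nabla^2h=I-\bar J\preceq I$, and $\mathbb E[\mathsf D(x+\theta z)z^\top]=\theta\bar J(x)$.*
2. *For unit vectors $u,v$, $\ |\partial_v\,u^\top\nabla^2h(x)u|\le r^2\sqrt{2V(x)}$.*
3. *If $r\ge1$, then $h\ge0$ and $\|\nabla h\|^2\le2h$.*

*Proof.* Part 1 follows from (5) and one integration by parts. Integrating by parts twice gives
$$\partial_v\,u^\top\nabla^2h(x)u=r^2\,\mathbb E\big[\langle v,U(x,z)\rangle(\langle u,z\rangle^2-1)\big],$$
and Cauchy–Schwarz gives part 2.

For part 3, translate $p$ so that $x=0$. By Jensen's inequality,
$$-h(0)\le\log\mathbb E\,e^{\psi(\theta z)}=\log\int e^{(\theta^2-1)\|a\|^2/2}dp(a)\le0.$$
Finally, $0\le h(x-\nabla h(x))\le h(x)-\frac12\|\nabla h(x)\|^2$. ∎

**Lemma 2.** *For every $x$ and $r$ there are $\alpha,\beta\ge0$ such that*
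$$V(x)=r^2\alpha(\alpha+\beta),\tag{6}$$
$$2h(x)\ge\alpha^2+(r^2-1)(\alpha+\beta)^2+\frac{\beta^4}{2n},\tag{7}$$
$$-\partial_\sigma h_{\sigma,r}(x)\big|_{\sigma=1}=(r^2-1)(\alpha+\beta)^2+\alpha(\alpha+\beta).\tag{8}$$

*Proof.* Translate so that $x=0$. Given $z$, draw $X\sim\pi_{\theta z}$. Put $V=V(0)$, $W=\operatorname{tr}\bar J(0)$ and $S=\mathbb E\|X\|^2=V+W$. By Lemma 1, $\mathbb E\langle X,z\rangle=\theta W$.

If $S=0$, then $p=\delta_0$ and we take $\alpha=\beta=0$. Otherwise set $\alpha=\theta V/\sqrt S$ and $\beta=\theta W/\sqrt S$. Then (6) holds, and
$$S=r^2(\alpha+\beta)^2,\qquad\theta^2W=\beta(\alpha+\beta).\tag{9}$$

Let $\mathcal K$ be the relative entropy of the law of $(z,X)$ with respect to $\mathcal N(0,I)\otimes p$. The definition of $\pi_y$ gives
$$\mathcal K=\theta^2W-S/2+h(0).$$
For $b\in\mathbb R$ and $s>0$, the function $\varphi_s(z-ba)/\varphi_1(z)$ has integral one under this product measure. The Gibbs inequality therefore gives
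$$\mathcal K\ge\frac n2-n\log s-\frac{\mathbb E\|z-bX\|^2}{2s^2}.$$
For $b=\theta W/S$, we have $\mathbb E\|z-bX\|^2=n-\beta^2$. Taking the supremum over $s$ yields
$$\mathcal K\ge-\frac n2\log\Big(1-\frac{\beta^2}n\Big)\ge\frac{\beta^2}2+\frac{\beta^4}{4n}.$$
Substituting (9) proves (7).

For (8), differentiate
$$h_{\sigma,r}(0)=-\mathbb E\log\int e^{\theta\langle a,z\rangle/\sigma-\|a\|^2/(2\sigma^2)}dp(a).$$
The derivative at $\sigma=1$ is $\theta^2W-S$, and (9) completes the proof. ∎

The next lemma is the standard descent argument for variance bounded by function value [10].

**Lemma 3.** *Let $F$ be $f$ plus a constant. Suppose that $F\ge0$ and $V\le\Lambda F$ everywhere, where $\Lambda\ge1$. Let $K\ge L$ and $\tau=(L\Lambda K)^{-1/2}$. Then*
$$\mathbb E[F(x_{k+1})\mid\mathcal F_k]\le\Big(1+\frac1{2K}\Big)F(x_k)-\frac\tau2\|G_k\|^2.\tag{10}$$
*Consequently, $\mathbb EF(x_k)\le2F(x_0)$ for $k\le K$, and for every $B>0$,*
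$$\mathbb P\Big(\max_{k\le K}F(x_k)>B\Big)\le\frac{2F(x_0)}B,\qquad\frac1K\sum_{k<K}\mathbb E\|G_k\|^2\le4F(x_0)\sqrt{\frac{L\Lambda}K}.$$

*Proof.* By Lemma 1, $F(x+d)\le F(x)+\langle\nabla F(x),d\rangle+\frac L2\|d\|^2$. So the left side of (10) is at most
$$F(x_k)-\tau\|G_k\|^2+\tfrac12L\tau^2\big(\|G_k\|^2+\Lambda F(x_k)\big).$$
Since $\tau\le1/L$, this gives (10).

Thus $(1+\frac1{2K})^{-k}F(x_k)$ is a nonnegative supermartingale. Since $(1+\frac1{2K})^K\le2$, the remaining claims follow by taking expectations, applying the maximal inequality, and telescoping (10). ∎

### A.2 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Applying the arithmetic–geometric mean inequality to (7) gives
$$h(x)\ge\sqrt{r^2-1}\;\alpha(\alpha+\beta).\tag{11}$$
With (6), this proves the bound for $r\le\sqrt2$. For $r^2\ge2$, (7) gives
$$2h\ge r^2\alpha^2+2(r^2-1)\alpha\beta\ge V.$$

For optimality, let $p$ be uniform on $\{\pm Re_1,\dots,\pm Re_n\}$. By symmetry, $\nabla h(0)=0$. Put $\mu_n=\mathbb E\|z\|_\infty$, so that $\mu_n^2/(2\log2n)\to1$.

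In the notation of Lemma 2, $S=R^2$ and $\theta W=\mathbb E\langle X,z\rangle\le R\mu_n$. This bounds $V(0)$ from below. Keeping only the largest term in $\psi$ bounds $h(0)$ from above:
$$V(0)\ge R^2-rR\mu_n,\qquad h(0)\le\log(2n)+R^2/2-\theta R\mu_n.$$
Take $R=\mu_n/b$ with $0<b<\theta$. Then
$$\liminf_{n\to\infty}\frac{V(0)}{h(0)}\ge\frac{2(1-b/\theta)}{(b-\theta)^2+1-\theta^2}.$$
If $r<\sqrt2$, the choice $b=\theta-\sqrt{1-\theta^2}$ makes this equal to $C(r)$. If $r\ge\sqrt2$, let $b\to0$. ∎

*Proof of Theorem 3.* Equations (7), (8) and (11), applied at each scale, give $-\sigma\partial_\sigma h_{\sigma,r}\le\nu h_{\sigma,r}$. Since $g\ge0$, the map $\sigma\mapsto\sigma^\nu f_{\sigma,r}(x)$ is nondecreasing.

Put $\sigma_K=\sigma_{K-1}$ and $\Phi_k=(\sigma_k/\sigma_0)^\nu f_{\sigma_k,r}(x_k)\ge0$. By Theorem 1, inequality (10) applies at each level with $\Lambda=C(r)$. Combining it with the monotonicity gives
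$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Big(1+\frac1{2K}\Big)\Phi_k-\frac\tau2\Big(\frac{\sigma_k}{\sigma_0}\Big)^\nu\sigma_k^2\|\nabla f_{\sigma_k,r}(x_k)\|^2.$$
Telescope, using $\Phi_0\le H$ and $\sigma_k\ge\sigma_{K-1}$. ∎

### A.3 Proof of Theorem 2

We show that a run started at a point of negative curvature must soon meet large gradients. Lemma 3 limits how often this can happen. Comparing two trajectories is an idea from [11], and the correlation identity for the noise is the one behind [1, Lemma 3].

Set $\Lambda=C(r)$ and
$$B=\frac{8H}\delta,\quad\bar V=3\Lambda B,\quad\rho=\rho_g+r^2\sqrt{2\bar V},\quad\kappa=\frac\theta{\sqrt{\bar V}},\quad\eta=\frac16\Big(\frac\kappa{48}\Big)^4,\quad a=\frac{\eta\kappa^2}{1152\rho^2}.$$
Note that $\kappa\le1\le\rho$.

**Lemma 4.** *Let $K\ge L$ and $\tau=(L\Lambda K)^{-1/2}$. Let $T\le K$ be an integer with $t:=\tau T\ge1$. Start the iteration at any $x_0$ such that $f(x_0)\le B$ and $\lambda_{\min}(\nabla^2f(x_0))=-\lambda<0$. If $(1+\tau\lambda)^{T-1}\ge32r/\tau$, then*
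$$\frac1T\sum_{k<T}\mathbb E\|G_k\|^2\ge\frac a{t^4}-4\tau\bar V.$$

*Proof.* By Lemma 1, $h\le B+\sqrt{2B}+\frac12\le3B$ on the unit ball around $x_0$. On that ball, Theorem 1 gives $V\le\bar V$, and Lemma 1 shows that $\nabla^2f$ is $\rho$-Lipschitz. Put $\Delta=\kappa/(24\rho t)\le1/24$. We first prove
$$\mathbb P\Big(\max_{k\le T}\|x_k-x_0\|>\Delta\Big)\ge\eta.\tag{12}$$

*Step 1: two independent runs.* Suppose that (12) fails. Let $(x'_k)$ be an independent run from $x_0$, and let $\mathcal F_k$ now denote the joint past. Let $\zeta$ be the first time either run is more than $\Delta$ from $x_0$. Then $\mathbb P(\zeta\le T)\le2\eta\le\frac12$.

Put $M=I-\tau\nabla^2f(x_0)\succeq0$ and $q=\|M\|=1+\tau\lambda$. Choose a unit vector $v$ with $Mv=qv$. For $k<\zeta$, set $\xi_k=w_k-w_k'$ and write
$$\nabla f(x_k)-\nabla f(x_k')=\big(\nabla^2f(x_0)+E_k\big)(x_k-x_k'),\qquad\|E_k\|\le\rho\Delta.$$
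For $k\ge\zeta$, set $\xi_k=0$ and $E_k=0$. Define $d_0=0$ and $d_{k+1}=Md_k-\tau(\xi_k+E_kd_k)$. Then $d_k=x_k-x_k'$ for $k\le\zeta$, and
$$d_k=-\tau\sum_{j<k}M^{k-1-j}(\xi_j+E_jd_j).\tag{13}$$

Let $\Sigma^2=\sum_{j<T}q^{-2j-2}$ and $\mu=\max_{k\le T}q^{-k}\|d_k\|_{L^2}$. The $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|^2\le2\bar V$. Hence (13) gives $\mu\le\tau\Sigma\sqrt{2\bar V}+t\rho\Delta\,\mu$. Since $t\rho\Delta=\kappa/24$, we obtain
$$\mu\le3\tau\theta\Sigma/\kappa.$$

*Step 2: correlation with the injected noise.* Using the noise $z_j$ of the first run, define
$$Y=q^{-T}\langle v,d_T\rangle,\qquad Z=\Sigma^{-1}\sum_{j<T}q^{-j-1}\langle v,z_j\rangle\sim\mathcal N(0,1).$$
For $i\ne j$, we have $\mathbb E[\langle v,\xi_j\rangle\langle v,z_i\rangle]=0$. For $i=j$, Lemma 1 gives
$$\mathbb E[\langle v,\xi_j\rangle\langle v,z_j\rangle\mid\mathcal F_j]=-\theta\,\mathbf 1_{j<\zeta}\,v^\top\bar J(x_j)v.$$
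Because $g$ is convex, on $\{j<\zeta\}$ we have
$$v^\top\bar J(x_j)v\ge1-v^\top\nabla^2f(x_j)v\ge1+\lambda-\rho\Delta\ge\tfrac12.$$
Also $\mathbb P(j<\zeta)\ge\frac12$. It follows from (13) that
$$\mathbb E[YZ]\ge\tfrac14\tau\theta\Sigma-t\rho\Delta\,\mu\ge\tfrac18\tau\theta\Sigma.$$

On $\{\zeta>T\}$, however, $|Y|\le q^{-T}\le\tau\theta\Sigma/32$. This uses $\Sigma\ge1/q$ and the hypothesis on $\lambda$. Hölder's inequality on the complement gives
$$\mathbb E[YZ]\le\frac{\tau\theta\Sigma}{32}+\mu\,\|Z\|_{L^4}(2\eta)^{1/4}\le\frac3{32}\tau\theta\Sigma.$$
This contradiction proves (12).

*Step 3: movement requires gradients.* By Lemma 3, $\mathbb E\|w_k\|^2\le2\Lambda B\le\bar V$ for $k\le T$. Cauchy–Schwarz and Doob's inequality give
$$\eta\Delta^2\le\mathbb E\max_{k\le T}\|x_k-x_0\|^2\le\frac{2t^2}T\sum_{k<T}\mathbb E\|G_k\|^2+8\tau t\bar V.$$
Rearranging and using $t\ge1$ proves the lemma. ∎

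*Proof of Theorem 2.* Put $c_1=4HL\Lambda$. Lemma 3 with $F=f$ gives $\sum_{k<K}\mathbb E\|G_k\|^2\le c_1\tau K$. Define $b>0$ by $a/b^4=4\bar V+4c_1/\delta$, and set
$$T=\lfloor b\tau^{-5/4}\rfloor,\qquad\lambda_*=\frac{2\log(32r/\tau)}{\tau(T-1)}.$$
Since $\tau\asymp K^{-1/2}$, we have $T\asymp K^{5/8}$ and $\lambda_*=O(K^{-1/8}\log K)$. Choose $K_0\ge L$ so that, for $K\ge K_0$,
$$\tau T\ge1,\qquad2\le T\le\delta K/4,\qquad\tau\lambda_*\le1.$$
The last condition implies $(1+\tau\lambda_*)^{T-1}\ge32r/\tau$.

Let $\mathcal B_k$ be the event that $f(x_k)\le B$ and $\lambda_{\min}(\nabla^2f(x_k))\le-\lambda_*$. By Lemma 4 and the Markov property, for $k\le K-T$,
$$\frac{4c_1\tau}\delta\,\mathbb P(\mathcal B_k)\le\frac1T\sum_{j=k}^{k+T-1}\mathbb E\|G_j\|^2.$$
Summing gives $\sum_{k\le K-T}\mathbb P(\mathcal B_k)\le\delta K/4$.

For a uniformly drawn index $k$, each of the following events therefore has probability at most $\delta/4$:

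- $k>K-T$;
- $k\le K-T$ and $\mathcal B_k$ occurs;
- $f(x_k)>B$, by Lemma 3;
- $\|G_k\|^2>4c_1\tau/\delta$, by Markov's inequality.

Outside their union, both conclusions hold. ∎

### A.4 Proof of Theorem 4

The prior is a sparse mixture at the detection boundary studied by Ingster [15]. Let $\varphi$ be the standard normal density on $\mathbb R$. Let $R\to\infty$, and put
$$t=3R/2,\qquad n=\lfloor R/(8\varphi(t))\rfloor.$$
Let $p_\circ$ be the law on $\{0,R\}$ with weights proportional to $1$ and $e^{-R^2}$. Take
$$p=\tfrac12\delta_0+\tfrac12p_\circ^{\otimes n},\qquad g(x)=\tfrac12(x^{(1)}-1)^2,\qquad x_0=0.$$
Then $f_{1,\infty}(0)\le\frac12+\log2\le2$.

With $\omega(s)=e^{R(s-t)}$, the denoiser is
$$\mathsf D(y)^{(j)}=\frac{\mathcal L(y)}{1+\mathcal L(y)}\cdot\frac{R\,\omega(y^{(j)})}{1+\omega(y^{(j)})},\qquad\mathcal L(y)=\prod_{j=1}^n\frac{1+\omega(y^{(j)})}{1+e^{-R^2}}.\tag{14}$$
Its coordinates are nonnegative, so $\partial_1f(0)\le-1$. Since $\tau_k\le\frac12$, all iterates also have nonnegative coordinates. It suffices to prove divergence for each fixed $k\in\{1,\dots,K\}$.

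*Step 1: the first factor in (14) is not too small.* For $s\sim\mathcal N(0,1)$, we have $\mathbb E\,\omega(s)=e^{-R^2}$, so $\mathbb E\,\mathcal L(z)=1$. Use $\omega-\log(1+\omega)\le\min(\omega,\omega^2)$ and $\varphi(t+u)\le\varphi(t)e^{-tu}$ to obtain
$$-\mathbb E\log\mathcal L(z)\le n\,\mathbb E\min\big(\omega(s),\omega(s)^2\big)\le n\varphi(t)\int_{\mathbb R}e^{-R|u|/2}du\le\tfrac12.$$
The positive part of $\log\mathcal L(z)$ has mean at most $1$. Its negative part therefore has mean at most $3/2$.

The function $\mathcal L$ is increasing in each coordinate, and $\theta\ge1$. Treating positive and negative coordinates of $z_{k-1}$ separately gives
$$\log\mathcal L(x_{k-1}+\theta z_{k-1})\ge\log\mathcal L(\theta z_{k-1})\ge\log\mathcal L(z_{k-1})-n\,\omega(0).$$
Here $n\,\omega(0)=O(Re^{-3R^2/8})\to0$. By Markov's inequality, the first factor in (14) at step $k-1$ is at least $R^{-1/4}$ with probability tending to one.

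*Step 2: some coordinate jumps.* For $j\ge2$, let $\mathcal A_j$ be the event that $z_i^{(j)}\le0$ for all $i<k-1$ and
$$\theta z_{k-1}^{(j)}\in t-\frac{\log R}{2R}+\Big[0,\frac1R\Big].$$
For large $R$, the density of $\theta z^{(j)}_{k-1}$ on this interval is at least
$$r\,\varphi\Big(t-\frac{\log R-2}{2R}\Big)\ge cR^{3/4}\varphi(t).$$
Hence $\mathbb P(\mathcal A_j)\ge c'R^{3/4}/n$, where $c,c'>0$ depend only on $r$ and $K$. These events are independent, so at least one occurs with probability tending to one.

On $\mathcal A_j$, each update of coordinate $j$ is a convex combination of its old value and (14). By induction, $0\le x_i^{(j)}\le Re^{-R^2}\le1/R$ for $i\le k-1$. At step $k-1$, the value of $\omega$ in coordinate $j$ therefore lies in $[R^{-1/2},e^2R^{-1/2}]$. Together with Step 1, this gives
$$\tfrac12\tau_{k-1}R^{1/4}\le x_k^{(j)}\le8\sqrt R.$$

*Step 3: the gradient is large.* At such a point, (14) gives
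$$\bar D(x_k)^{(j)}\le R\,\mathbb P(\theta s>R/2)+R\,\omega(8\sqrt R+R/2)\longrightarrow0.$$
Thus $\partial_jf(x_k)=x_k^{(j)}-\bar D(x_k)^{(j)}\ge\frac12\tau_{k-1}R^{1/4}-o(1)$, with probability tending to one. ∎

### A.5 Proof of Theorem 5

Here $c$ denotes positive absolute constants. The lower bound uses a prior modeled on Nazarov's random polytope [14].

**Lemma 5.** *Let $1\le r\le2$, and let $d\ge1$ be an integer with $d(r-1)^2\le1$. There is a finitely supported prior on $\mathbb R^d$, with mass $\frac12$ at the origin, such that:*

1. *$\|\bar D(u)\|\le50\|u\|$ for all $u$;*
2. *$\mathbb E\|\mathsf D(u+\theta z)-\bar D(u)\|^2\ge c\,d^{1/4}$ whenever $\|u\|\le1/200$.*

*Proof.* Put $R=d^{1/4}$. For unit vectors $v_1,\dots,v_N$, consider
$$p=\tfrac12\delta_0+\frac1{4N}\sum_{i=1}^N(\delta_{Rv_i}+\delta_{-Rv_i}).$$
At the input $\theta z$, the posterior weights are proportional to $2N$ for the origin and to $\lambda_i^\pm=e^{\pm\theta R\langle v_i,z\rangle-R^2/2}$ for $\pm Rv_i$. Let $\mathcal A_i$ be the event that $\lambda_i^+$ is at least three times the sum of the other weights. These events are disjoint, and each implies $\|\mathsf D(\theta z)\|\ge R/2$. We first choose the vectors so that
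$$\mathbb P\big(\|\mathsf D(\theta z)\|\ge R/2\big)\ge c/R.\tag{15}$$

If $R<5$, take $N=1$. Then $\langle v_1,z\rangle\ge10$ implies $\mathcal A_1$, which proves (15).

If $R\ge5$, take $N=\lceil e^{R^2/2}\rceil$ independent uniform unit vectors. Write $z=sv_1+z_\perp$ with $z_\perp\perp v_1$, and consider the event
$$rR+18/R\le s\le rR+19/R,\qquad\|z_\perp\|^2\le d+2\sqrt d.$$
The first condition has probability at least $ce^{-R^2/2}/R$, since $(r^2-1)R^2\le3$. The second is independent of the first and has probability at least $\frac12$, by Chebyshev's inequality.

On this event, $\lambda_1^+\ge e^{R^2/2+9}$, $\lambda_1^-\le1$ and $\|z\|^2\le d+11\sqrt d$. A uniform unit vector $v$ satisfies $\mathbb E\,e^{\langle v,y\rangle}\le e^{\|y\|^2/(2d)}$. Hence $\mathbb E[\lambda_i^\pm\mid z,v_1]\le e^{11/2}$ for $i\ne1$. By Markov's inequality, with conditional probability at least $\frac12$, the weights other than $\lambda_1^+$ sum to at most
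$$2N+1+4Ne^{11/2}\le2000\,e^{R^2/2}.$$
Since $e^9>6000$, the event $\mathcal A_1$ then occurs. Averaging over the vectors, $\mathbb P(\bigcup_i\mathcal A_i)=N\,\mathbb P(\mathcal A_1)\ge c/R$. Some choice of vectors therefore satisfies (15).

*Part 1.* The atom at the origin gives $h(u)\le\frac12\|u\|^2+\log2$. By Lemma 1, $\|\bar D(u)\|\le2\|u\|+2$, which settles the case $\|u\|\ge1$.

For $\|u\|\le1$ and a unit vector $v$, a Gaussian shift gives
$$\chi(s):=v^\top\bar J(u+sv)v=\mathbb E\big[v^\top\nabla^2\psi(u+\theta z)v\;e^{rs\langle v,z\rangle-r^2s^2/2}\big].$$
Thus $\chi(s)+\chi(-s)\ge2e^{-2}\chi(0)$ for $|s|\le1$, and
$$2e^{-2}\chi(0)\le\int_{-1}^1\chi(s)\,ds=\langle v,\bar D(u+v)-\bar D(u-v)\rangle\le12.$$
So $\|\bar J\|\le6e^2<50$ on the unit ball. By symmetry $\bar D(0)=0$, and part 1 follows.

*Part 2.* The set $\mathcal S=\{z:\|\mathsf D(\theta z)\|\ge R/2\}$ is symmetric. For $\|u\|\le1/200$, (15) gives
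$$\mathbb P(z+ru\in\mathcal S)=e^{-r^2\|u\|^2/2}\,\mathbb E[\mathbf 1_{\mathcal S}(z)\cosh(r\langle u,z\rangle)]\ge c/R.$$
By part 1, $\|\bar D(u)\|\le\frac14$. Hence $\|\mathsf D(u+\theta z)-\bar D(u)\|\ge R/4$ whenever $z+ru\in\mathcal S$, which proves part 2. ∎

*Proof of Theorem 5.* Put $\Gamma=\min\{(n/H)^{1/4},(r-1)^{-1/2}\}\ge1$.

*Upper bound.* By (7), $\alpha^2\le2h$ and $\beta^4\le4nh$. Since $r\le2$ and $H\le n$, (6) gives
$$V\le8h+8n^{1/4}h^{3/4}\le16(n/H)^{1/4}(h+H).$$
For $1<r\le2$, Theorem 1 also gives $V\le2(r-1)^{-1/2}h$. Thus Lemma 3 applies with $F=f+H$ and $\Lambda=16\Gamma$. Since $F(x_0)\le2H$, condition (3) holds for $K=\lceil64H^2(1+\ell)\Lambda\epsilon^{-4}\rceil$.

*The hard problem.* Put
$$m=\lfloor H/2\rfloor,\qquad d=\lfloor\Gamma^4\rfloor,\qquad Q=H/(8\epsilon^2)\ge1.$$
Then $d(r-1)^2\le1$ and $1+md\le n$. Let $p$ be the product of:

- $\mathcal N(0,Q-1)$ in the first coordinate;
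- $m$ copies of the prior from Lemma 5;
- $\delta_0$ in all remaining coordinates.

Let $g(x)=225\sum_{j\ge2}(x^{(j)})^2$, which describes inpainting with the first coordinate missing. Start at $x_0=2\epsilon Q\,e_1$. Since $H\ge8\log(e/\epsilon)$,
$$f_{1,\infty}(x_0)\le2\epsilon^2Q+\tfrac12\log Q+m\log2\le\frac H4+\frac H4+\frac H2=H.$$
The factors evolve independently under (1). Suppose that (3) holds for some $K$ and $\tau$. We have $K\ge4$, because $\|G_0\|=2\epsilon$.

*The first coordinate bounds $\tau K$ from below.* In this coordinate the gradient is $x_k^{(1)}/Q$, whose mean is $2\epsilon(1-\tau/Q)^k$. If $\tau K\le Q/2$, this mean exceeds $\epsilon$ for all $k<K$, contradicting (3). Therefore
$$\tau K>\frac H{16\epsilon^2}\ge\frac12.\tag{16}$$

*The blocks bound $\tau$ from above.* Let $u_k$, $G_k$ and $w_k$ now denote the iterate, gradient and noise in one $d$-dimensional block. The blocks are identically distributed, so
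$$\sum_{k<K}\mathbb E\|G_k\|^2\le K\epsilon^2/m.$$
In particular, some index $J\in[K/2,K-1]$ satisfies $\mathbb E\|G_J\|^2\le3\epsilon^2/m$. By Markov's inequality, $\sum_{k<J}\mathbb P(\|G_k\|\le2)\ge K/4$.

Since $G_k=451u_k-\bar D(u_k)$, Lemma 5 gives $\|G_k\|\ge400\|u_k\|$. Thus $\|G_k\|\le2$ implies $\|u_k\|\le1/200$, and part 2 of that lemma yields
$$\sum_{k<J}\mathbb E\|w_k\|^2\ge cKd^{1/4}.$$
Expanding the update and using $2\langle u_k,G_k\rangle\le\|G_k\|^2$ gives
$$\mathbb E\|u_{k+1}\|^2\ge\mathbb E\|u_k\|^2-\tau\,\mathbb E\|G_k\|^2+\tau^2\,\mathbb E\|w_k\|^2.$$
Sum over $k<J$ and use (16) to obtain
$$c\,\tau^2Kd^{1/4}\le\mathbb E\|u_J\|^2+\frac{\tau K\epsilon^2}m\le\frac{3\tau K\epsilon^2}m.$$
Hence $1/\tau\ge c\,m\,d^{1/4}\epsilon^{-2}$. Since $m\ge H/4$ and $d\ge\Gamma^4/2$, combining this with (16) gives $K\ge cH^2\Gamma\epsilon^{-4}$. ∎

## Appendix B: Relation to Prior Work

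The table compares guarantees for the gradient form of stochastic PnP.

| | Ratio | Conditions on the prior or denoiser | Guarantee |
|---|---|---|---|
| Renaud et al. [3] | $r=1$ | Polynomially growing score; bounded trajectory | Asymptotic stationarity |
| Hurault [4] | $r=1$ | Lipschitz residual; growth conditions | Stationarity under annealing, with a rate |
| Park et al. [1] | $r=1$ | Global smoothness; bounded stochastic gradient; noise lower bound | Saddle avoidance; staged annealing |
| This paper | $r>1$ | None beyond exact MMSE denoising | Dimension-free rates for saddle avoidance and annealing |

Removing the bounded-gradient condition matters. At $r=1$, every vector $v$ satisfies $U(x+\sigma v,z-v)-U(x,z)=v/\sigma$. So no continuous denoiser admits one almost-sure bound on $U$ valid at all $x$.

Lemma 2 combines the Stein identity used in [6] with the classical Gaussian rate–distortion bound. It is related in spirit to the reverse logarithmic Sobolev inequality of Eldan and Ledoux [9], which takes relative entropy in the opposite order and includes a Gaussian-width term.

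The factor $\epsilon^{-4}$ in Theorem 5 is known for stochastic gradient descent with a prescribed noise variance [13]. In SGPnP, the prior determines both the objective and the noise, so they cannot be chosen separately. To our knowledge, the resulting dependence of the iteration count on $r$, $n$ and $H$ is new, as is the threshold for dimension-free convergence.

## References

[1] C. Y. Park, E. P. Chandler, Y. Hu, M. T. McCann, C. Garcia-Cardona, B. Wohlberg, and U. S. Kamilov, "Stochastic generative plug-and-play priors," arXiv:2604.03603, 2026.

[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[3] M. Renaud, J. Prost, A. Leclaire, and N. Papadakis, "Plug-and-play image restoration with stochastic denoising regularization," *ICML*, 2024.

[4] S. Hurault, "Convergent plug-and-play image restoration with annealed noise levels," arXiv:2609.32393, 2026.

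[5] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, "Escaping saddles with stochastic gradients," *ICML*, 2018.

[6] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] A. S. Dalalyan and A. B. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Machine Learning*, vol. 72, 2008.

[8] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, 2019.

[9] R. Eldan and M. Ledoux, "A dimension-free reverse logarithmic Sobolev inequality for low-complexity functions in Gaussian space," arXiv:1903.07093, 2019.

[10] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," *TMLR*, 2023.

[11] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," *J. ACM*, vol. 68, 2021.

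[12] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," *COLT*, 2019.

[13] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

[14] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[15] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[16] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, 2011.
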